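# Nearly optimal superlinear rates for a quasi-Newton method on arbitrary closed sets, when the Hessian is known up to a compact operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We minimize a function with Lipschitz Hessian over an arbitrary closed subset of a separable Hilbert space, by methods that keep the feasible set intact and solve their quadratic subproblems globally. At a local minimizer we assume quadratic growth, but no constraint qualification. We also assume that the Hessian there differs from a known operator by a compact one, with singular values at most σ₁ ≥ σ₂ ≥ ⋯. We analyze a quasi-Newton update that costs one extra gradient per iteration. Under a condition on σ that covers polynomial and exponential decay, the error after k iterations is at most $(\sigma_1\cdots\sigma_k)^{1-o(1)}$. This holds locally, with constants independent of the dimension, if the compact operator is not too negative. Without that restriction, it holds asymptotically for a trust-region version whenever the minimizer is one of its limit points. In the worst case, no deterministic method based on values and gradients can save asymptotically more than half of the evaluations, even for quadratics on a ball. For polynomial decay, a variant attains the optimal leading constant.*

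**Keywords:** Trust-region methods, quasi-Newton methods, superlinear convergence, mesh independence, regularization, lower complexity bounds.

## 1. INTRODUCTION

An ill-posed equation $F(x)=y$ is often regularized by confining the unknown to a set $\mathcal S$ that expresses prior information. This set may be a ball, an intersection of ellipsoids bounding several derivatives, or a nonconvex set. With $f(x)=\frac12\|F(x)-y\|^2$, one obtains a problem of the form

$$\text{Minimize } f(x)\quad\text{subject to } x\in\mathcal S. \tag{1}$$

The set is known explicitly, whereas every value or gradient of $f$ may require a simulation.

Martínez and Santos [10, 11] proposed to leave $\mathcal S$ unchanged and to model only $f$. Writing $g=\nabla f$, their step at $x$ solves

$$\begin{array}{ll}\text{Minimize} & \psi(s)\equiv\langle g(x),s\rangle+\frac12\langle Bs,s\rangle\\ \text{subject to} & x+s\in\mathcal S,\quad \|s\|\le\Delta .\end{array} \tag{2}$$

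They observed in [11] that superlinear convergence then depends on how $B$ approximates the Hessian of $f$, rather than that of a Lagrangian. Their theorem assumes linearly independent constraint gradients, second-order sufficiency, matrices $B_k$ close to the true Hessian, and the Dennis–Moré condition. It gives no rate for a particular update. Their second-order global theorem uses true Hessians and a hypothesis called weak regularity.

This leaves a basic question: if the constraints are kept exactly, how fast can one converge using only gradients of $f$? For regularization, the answer should cover nonregular points and should not deteriorate when the mesh is refined.

We answer it in terms of the degree of ill-posedness. Let $x_*$ be a local minimizer with quadratic growth. Suppose that $\nabla^2f(x_*)-A$ is compact for a known operator $A$, with singular values at most $\sigma_j$. Under the decay condition (3) below, we obtain

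$$\|x_k-x_*\|\le(\sigma_1\sigma_2\cdots\sigma_k)^{1-o(1)}$$

on every closed set, with asymptotically two evaluations per iteration. Theorem 2.6 gives a local version with dimension-free constants, under a lower bound on $\nabla^2f(x_*)-A$. Theorem 3.4 removes that bound for a trust-region method that has $x_*$ as a limit point. Conversely, every deterministic method needs $(1-o(1))k$ evaluations to reach this accuracy on some problem of the class. If $\sigma_j=cj^{-\alpha}$, the factor two can be removed without knowing $c$ or $\alpha$.

For example, take the norm $\|x'\|_{L^2}$ on $H^1_0(0,1)$, as in the experiments of [11]. If the Hessian is a bounded bilinear form on $L^2$, we may choose $A=0$ and $\sigma_j=c/j^2$. Under the hypotheses of Theorem 2.6, the error is then at most $C^k/(k!)^2$.

The closest earlier work on secant methods is that of Griewank [6]; *see* also [8]. For smooth equations in Hilbert space, he proved superlinear convergence of Broyden-like methods when the initial discrepancy is compact, with a rate of type $k^{-k/2}$ in the Hilbert–Schmidt case. Explicit rates of that type are known for classical updates on strongly convex problems [7, 18]. The faster rates of greedy updates [17] depend on the dimension. Products of singular values appear in Moret's analysis [12] of GMRES, which follows Winther's work [22] on conjugate gradients. Those bounds concern linear systems, and hence also the inner iterations of Newton's method.

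Quasi-Newton methods that keep a nonsmooth term exactly are studied in [1, 15, 20, 21]. The superlinear results among these require convexity or second-order regularity of that term. We know of no earlier quasi-Newton theorem with the rate above, even for unconstrained nonquadratic problems.

Our update is Powell's symmetric formula [16], applied along the *residual* of the secant equation instead of along the step. The use of residual directions comes from adjoint Broyden methods [19]. The main new tool is a multiplicative form of the bounded deterioration principle of [4], valid at all scales simultaneously. The logarithm of the potential that we use is Nevanlinna's total logarithmic size [14].

Section 2 presents the update and the local method. Section 3 gives a trust-region method whose limit points are second-order stationary without any regularity of $\mathcal S$, and proves its rate. Section 4 contains the lower bounds, and Section 5 the conclusions.

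## 2. THE LOCAL METHOD

Throughout the paper, $X$ is a real separable Hilbert space of finite or infinite dimension, $\mathcal S\subset X$ is nonempty and closed, and $A$ is a given bounded self-adjoint operator. The Hessian of $f$ is Lipschitz with constant $L\ge0$ on an open convex set that contains $\mathcal S$ and all points where $f$ is evaluated. An *evaluation* is the computation of $f$ and $g$ at one point, which need not be feasible. We write $(a\otimes b)v=\langle b,v\rangle a$ and $\log_2^+=\max\{0,\log_2\}$.

We assume that the subproblems have global solutions, and we do not count the work of finding them. Their feasible sets will be bounded and $B-A$ will have finite rank. Solutions therefore exist if $\dim X<\infty$, or if $\mathcal S$ is weakly closed and $A\succeq0$.

A *majorant* of a compact operator is a positive nonincreasing sequence $\sigma_j\to0$ that bounds its singular values term by term. We call it *moderate* if, for some $D>1$,

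$$\ln(1/\sigma_{2j})\le D\ln(1/\sigma_j)\quad\text{for all large } j. \tag{3}$$

The sequences $cj^{-\alpha}$ and $c\exp(-bj^\alpha)$ are moderate for all $b,c,\alpha>0$.

Given $x$, a step $s$ and a self-adjoint operator $B$, put

$$r=g(x+s)-g(x)-Bs,\qquad \rho=\|r\|/\|s\|, \tag{4}$$

with $\rho=0$ if $s=0$. If $r=0$, define $U(x,s,B)=B$. Otherwise, define

$$\begin{gathered} w=\frac r{\|r\|},\qquad z=\frac{g(x+\|s\|w)-g(x)}{\|s\|}-Bw,\\ U(x,s,B)=B+z\otimes w+w\otimes z-\langle z,w\rangle\, w\otimes w .\end{gathered} \tag{5}$$

**ALGORITHM 2.1:** Let $\mathcal S$ be bounded, $x_0\in\mathcal S$ and $B_0=A$. Given $x_k$ and $B_k$:

STEP 1: Compute a global minimizer $s_k$ of $\langle g(x_k),s\rangle+\frac12\langle B_ks,s\rangle$ subject to $x_k+s\in\mathcal S$.

STEP 2: Set $x_{k+1}=x_k+s_k$ if $f(x_k+s_k)\le f(x_k)$, and $x_{k+1}=x_k$ otherwise.

STEP 3: Set $B_{k+1}=U(x_k,s_k,B_k)$.

An iteration takes at most two evaluations. We denote by $r_k$ and $\rho_k$ the quantities (4) at iteration $k$.

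For a compact operator $E$, let $V_m(E)$ be the product of its $m$ largest singular values, with $V_0=1$. If vol denotes the volume of the parallelepiped spanned by its arguments, then

$$V_m(E)=\sup\{\operatorname{vol}(Eu_1,\dots,Eu_m)\mid \|u_1\|=\dots=\|u_m\|=1\}.$$

For $m\le\dim X$, orthonormal systems suffice in this supremum. For $\tau>0$, define

$$\Psi_\tau(E)=\max_{m\ge0}\ \tau^{-m}V_m(E),\qquad \Psi_\tau(\sigma)=\prod_{j\ge1}\max\{1,\sigma_j/\tau\}.$$

If $\sigma$ is a majorant of $E$, then $1\le\Psi_\tau(E)\le\Psi_\tau(\sigma)<\infty$. Moreover,

$$\tau^k\,\Psi_\tau(\sigma)=\sigma_1\cdots\sigma_k\quad\text{for }\tau=\sigma_k. \tag{6}$$

**LEMMA 2.2:** *Let $E$ be compact and $\tau>0$.*

*(a) For all $a,b\in X$, $\ \Psi_\tau(E+a\otimes b)\le(1+\|a\|\|b\|/\tau)\,\Psi_\tau(E)$.*

*(b) Let $v,w$ be unit vectors, $\rho\ge0$, $\|Ev-\rho w\|\le\omega$ and $Q=I-w\otimes w$. Then*

$$\max\{1,\rho/\tau\}\,\Psi_\tau(QEQ)\le(1+\omega/\tau)\,\Psi_\tau(E).$$

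*Proof:* Volume is a seminorm in each argument. An orthonormal system $u_1,\dots,u_m$ can be rotated within its span so that $u_2,\dots,u_m$ are orthogonal to $b$. This does not change the volume of its image under any operator. Hence

$$V_m(E+a\otimes b)\le V_m(E)+\|a\|\|b\|V_{m-1}(E),$$

which gives (a).

For (b), let $u_1,\dots,u_m$ be unit vectors. Then

$$\begin{aligned}\rho\operatorname{vol}(QEu_1,\dots,QEu_m)&=\operatorname{vol}(\rho w,Eu_1,\dots,Eu_m)\\ &\le\operatorname{vol}(Ev,Eu_1,\dots,Eu_m)+\omega\operatorname{vol}(Eu_1,\dots,Eu_m).\end{aligned}$$

So $\rho V_m(QE)\le V_{m+1}(E)+\omega V_m(E)$ for all $m\ge0$, and therefore $\rho\Psi_\tau(QE)\le(\tau+\omega)\Psi_\tau(E)$. Orthogonal projections do not increase singular values, so $\Psi_\tau(QEQ)\le\Psi_\tau(QE)\le\Psi_\tau(E)$. These inequalities give (b). □

The next lemma shows that every large residual is paid for by a decrease of $\Psi_\tau$. It does not involve $\mathcal S$.

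**LEMMA 2.3:** *Fix $x_*\in\mathcal S$ and suppose that $E=\nabla^2f(x_*)-B$ is compact. Put*

$$E^+=\nabla^2f(x_*)-U(x,s,B),\qquad d=\max\{\|x-x_*\|,\|x+s-x_*\|\}.$$

*(a) We have $\rho\le\|E\|+Ld$ and $\|E^+\|\le\|E\|+4Ld$.*

*(b) If $E\succeq-cI$ with $c\ge0$, then $E^+\succeq-(c+4Ld)I$.*

*(c) For all $\tau>0$, $\ \max\{1,\rho/\tau\}\,\Psi_\tau(E^+)\le(1+2Ld/\tau)^3\,\Psi_\tau(E)$.*

*Proof:* We may suppose that $r\ne0$. Put $v=s/\|s\|$ and $a=z-Ew$. Integrating the Hessian along the segments used in (4) and (5), we get

$$\|Ev-\rho w\|\le Ld,\qquad \|a\|\le L\left(\|x-x_*\|+\tfrac12\|s\|\right)\le2Ld.$$

With $Q=I-w\otimes w$, formula (5) becomes

$$E^+=QEQ-a\otimes w-w\otimes Qa .$$

This proves (a) and (b). For (c), apply Lemma 2.2(a) twice and Lemma 2.2(b) once. □

Since $\Psi_\tau\ge1$, any succession of updates that starts with a compact error $E_0$ satisfies

$$\prod_{j<k}\max\{1,\rho_j/\tau\}\le\Psi_\tau(E_0)\prod_{j<k}(1+2Ld_j/\tau)^3\qquad\text{for all }\tau>0. \tag{7}$$

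For a quadratic $f$ and a majorant $\sigma$ of $E_0$, (6) and (7) give $\rho_0\cdots\rho_{k-1}\le\sigma_1\cdots\sigma_k$, whatever the steps are.

We now relate residuals to errors. Given $x_*\in\mathcal S$ and $\mu>0$, the *quadratic growth* inequality at $x$ is

$$f(x)\ge f(x_*)+\tfrac\mu2\|x-x_*\|^2 . \tag{8}$$

When $f(x)\ge f(x_*)$, we write $G(x)=[2(f(x)-f(x_*))/\mu]^{1/2}$. Thus (8) says that $\|x-x_*\|\le G(x)$. The next argument is a variant of a standard perturbation estimate [3, Section 4.4].

**LEMMA 2.4:** *Let $\psi$ be the model in (2), and let $y=x+s$. Suppose that $\psi(s)\le\psi(x_*-x)$, that (8) holds at $y$, and that $\nabla^2f-B\succeq-\frac\mu2I$ on the segment $[y,x_*]$. Then $G(y)\le4\|r\|/\mu$.*

*Proof:* The function $\varphi(u)=f(u)-\psi(u-x)$ has gradient $r$ at $y$ and Hessian $\nabla^2f-B$. Therefore

$$\tfrac\mu2G(y)^2=f(y)-f(x_*)\le\varphi(y)-\varphi(x_*)\le\|r\|\,\|y-x_*\|+\tfrac\mu4\|y-x_*\|^2.$$

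The result follows from $\|y-x_*\|\le G(y)$. □

The following lemma will show that the last product in (7), which comes from the nonlinearity, does not affect the leading term of the rate.

**LEMMA 2.5:** *Let $\sigma$ be moderate and $C\ge1$. Suppose that $0\le u_k\le C2^{-k}$ for $k\ge0$, and that*

$$u_k\le(C\tau)^k\,\Psi_\tau(\sigma)\,(1+C/\tau)^C\prod_{j<k}(1+Cu_j/\tau)^3 \tag{9}$$

*for all $k\ge1$ and $\tau\in(0,1]$. Then $u_k\le(\sigma_1\cdots\sigma_k)^{1-o(1)}$ as $k\to\infty$, where the term $o(1)$ depends only on $\sigma$ and $C$.*

*Proof:* Put $\lambda_j=\ln(1/\sigma_j)$ and

$$\nu(t)=\#\{j\ge1\mid\lambda_j<t\},\qquad J(t)=\#\{j\ge0\mid u_j>e^{-t}\}.$$

Then $\nu(t)\to\infty$, and $J(t)\le1+\log_2C+2t$ for $t\ge0$. None of the thresholds below depends on the particular sequence $u$.

Take $\tau=e^{-t}$ with $t$ large. Each of the numbers $\sigma_j/\tau$, $1+C/\tau$ and $1+Cu_j/\tau$ is at most $e^{2t}$. The last one is at most $1+C$ when $u_j\le\tau$. With $c=\ln C+3\ln(1+C)$, (9) gives

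$$\ln u_k\le-kt+\ln\Psi_\tau(\sigma)+ck+2t\,(C+3J(t)), \tag{10}$$

and $\ln\Psi_\tau(\sigma)\le2t\nu(t)$. For large $t$ we have $c\le t/2$ and $C\le\nu(t)$. Hence $\ln u_k\le-kt/4$ whenever $k\ge24(\nu(t)+J(t))$. For each fixed $M$, it follows that

$$J(Mt)\le24(\nu(t)+J(t))\quad\text{for all large } t.$$

By (3), $\nu(Dt)\ge2\nu(t)$ for large $t$. Choose $M=D^m$ with an integer $m\ge6$, and put $q=J/\nu$ and $a=24\cdot2^{-m}<1$. Then $q(Mt)\le a(1+q(t))$ for large $t$. On compact intervals of large $t$, $q$ is bounded independently of $u$. Iteration therefore gives $\limsup_{t\to\infty}q(t)\le a/(1-a)$, uniformly in $u$. Since $m$ is arbitrary, $J(t)=o(\nu(t))$.

Finally, take $t=\lambda_k$. Since $\nu(\lambda_k)<k$, (6) and (10) give

$$\ln u_k\le-(\lambda_1+\dots+\lambda_k)+o(k\lambda_k).$$

By (3),

$$\lambda_1+\dots+\lambda_k\ge\tfrac k2\lambda_{\lceil k/2\rceil}-O(1)\ge \frac{k\lambda_k}{2D}-O(1),$$

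which completes the proof. □

**Local Assumptions.** There are $x_*\in\mathcal S$ and $\mu,R>0$ with the following properties.

(L1) $\mathcal S$ lies in the ball of radius $R$ about $x_*$, and (8) holds on $\mathcal S$.

(L2) $K=\nabla^2f(x_*)-A$ is compact with majorant $\sigma$, and $K\succeq-\frac\mu4I$.

(L3) $LRN\le\mu/150$, where $N=4+\sum_j\log_2^+(64\sigma_j/\mu)$.

If quadratic growth holds only near $x_*$, one obtains (L1) and (L3) by intersecting the feasible set with a small fixed trust region that contains $x_*$.

Assumption (L2) does not ask that $K$ be small. For least squares with $A=0$, its inequality holds when $\|F''(x_*)\|\,\|F(x_*)-y\|\le\mu/4$, whatever the size of $F'(x_*)$.

**THEOREM 2.6:** *Under the Local Assumptions, Algorithm 2.1 has the following properties.*

*(a) The sequence $x_k$ either reaches $x_*$ or converges to it Q-superlinearly.*

*(b) For all $k\ge1$, with $\ell_k=\log_2(1+2LR/\sigma_k)$,*

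$$\|x_k-x_*\|\le G(x_k)\le G(x_0)\;2^{3\ell_k(\ell_k+N+1)}\prod_{j=1}^k\frac{8\sigma_j}\mu . \tag{11}$$

*(c) If $\sigma$ is moderate, then $\|x_k-x_*\|\le(\sigma_1\cdots\sigma_k)^{1-o(1)}$. The term $o(1)$ depends only on $\sigma$, $\mu$, $L$ and $G(x_0)$.*

*Proof:* Put $E_k=\nabla^2f(x_*)-B_k$, $y_k=x_k+s_k$ and $G_k=G(x_k)$. We prove by induction that

$$E_k\succeq-(\mu/4+4LNR)I. \tag{12}$$

This is true for $k=0$. Suppose that it holds for all indices $j\le k$. By (L3), $\nabla^2f-B_j\succeq-\frac\mu2I$ on the ball of (L1). Lemma 2.4 gives

$$G(y_j)\le\frac{4\rho_j}\mu\|s_j\|\le\frac{4\rho_j}\mu\,(G_j+G(y_j)). \tag{13}$$

If $\rho_j\le\mu/8$, this implies $G(y_j)\le8\rho_jG_j/\mu$. Since $G_{j+1}=\min\{G_j,G(y_j)\}$, in every case

$$G_{j+1}\le\min\{1,8\rho_j/\mu\}\,G_j . \tag{14}$$

Call iteration $j$ *fast* if $\rho_j\le\mu/16$, and *slow* otherwise. All iterations have $d_j\le R$. By (13), a fast iteration has $G(y_j)\le\frac12\min\{G_j,R\}$, and so $d_j\le G_j$. Consequently, the values $d_j$ at successive fast iterations are bounded by $R,R/2,R/4,\dots$

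Suppose that $M$ of the iterations $0,\dots,k$ are slow. Then $\sum_{j\le k}d_j\le(M+2)R$. We use (7) with $\tau=\mu/64$. Since $LR\le\mu/600$,

$$4^M\le2^{N-4}\exp\big(384LR(M+2)/\mu\big)\le2^{N-4}\,2^{M+2}.$$

Thus

$$M\le N-2,\qquad\sum_{j\le k}d_j\le NR. \tag{15}$$

Lemma 2.3(b) now gives (12) for $k+1$. Hence (12)–(15) hold for all indices.

By (15), the right-hand side of (7) is bounded in $k$ for each fixed $\tau$. So only finitely many $\rho_j$ exceed $2\tau$, which means that $\rho_j\to0$. For large $j$ we then have $x_{j+1}=y_j$, and (13) gives

$$\|x_{j+1}-x_*\|\le\frac{4\rho_j}\mu\big(\|x_j-x_*\|+\|x_{j+1}-x_*\|\big).$$

This proves (a).

By (7) and (14), for all $\tau>0$,

$$G_k\le G_0\,(8\tau/\mu)^k\,\Psi_\tau(\sigma)\prod_{j<k}(1+2Ld_j/\tau)^3. \tag{16}$$

Take $\tau=\sigma_k$ and write $\ell=\ell_k$. The slow iterations contribute at most $(N-2)\ell$ to $\sum_j\log_2(1+2Ld_j/\tau)$. The fast ones contribute at most

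$$\sum_{i\ge0}\log_2\big(1+(2^\ell-1)2^{-i}\big)\le\ell(\ell+1)+\frac{2(1-2^{-\ell})}{\ln2}\le\ell(\ell+3),$$

where the sum was split after $i=\lfloor\ell\rfloor$. Together with (6), this proves (b).

Finally, (14) and (15) give $G_k\le G_02^{N-k}$. In the last product of (16), the slow iterations contribute at most $(1+\mu/\tau)^{3N}$, and the fast ones have $d_j\le G_j$. So Lemma 2.5 applies to $u_k=G_k$ and gives (c). □

For quadratic objectives, (L3) places no restriction on $R$. In particular, the next result covers linear least squares with a compact operator, taking $A=0$.

**COROLLARY 2.7:** *Let $f$ be quadratic, let $\nabla^2f-A$ be positive semidefinite and compact with majorant $\sigma$, and let $\mathcal S$ be closed and bounded. From any $x_0\in\mathcal S$, Algorithm 2.1 satisfies*

$$f(x_k)-\inf_{\mathcal S}f\le\tfrac12(\operatorname{diam}\mathcal S)^2(\sigma_1\cdots\sigma_k)^{1/k}.$$

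*If (8) holds on $\mathcal S$, then also $\|x_k-x_*\|\le G(x_0)\prod_{j\le k}(8\sigma_j/\mu)$.*

*Proof:* By Lemma 2.3(b), $E_j\succeq0$. The model thus underestimates $f$, and

$$f(x_j+s_j)-\inf_{\mathcal S}f\le\tfrac12\langle E_js_j,s_j\rangle\le\tfrac12\rho_j\|s_j\|^2.$$

By (6) and (7), some $j<k$ has $\rho_j\le(\sigma_1\cdots\sigma_k)^{1/k}$. This proves the first assertion. The second is (11) with $L=0$. □

## 3. THE TRUST-REGION METHOD

In this section $\mathcal S$ may be unbounded, the initial point is any feasible point, and no sign condition is imposed on $\nabla^2f(x_*)-A$. Negative curvature that the steps have not met must then be looked for. We do this by an auxiliary procedure whose cost is asymptotically negligible under quadratic growth.

Fix an orthonormal basis $\{e_l\}$ of $X$. A *survey of order $p$ at $x\in\mathcal S$* first computes

$$Z=\sum_{l\le\min\{p,\dim X\}}\big[p\,(g(x+e_l/p)-g(x))-Ae_l\big]\otimes e_l,\qquad\widehat B=A+\tfrac12(Z+Z^*).$$

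It then solves (2) with $B=\widehat B$ for each of the radii $1,\frac12,\dots,2^{-p}$. Among these solutions and $s=0$, it selects the step $\widehat s$ with the least value of $f(x+s)+\|s\|^3$. Its *gain* is

$$m=f(x)-f(x+\widehat s)-\|\widehat s\|^3\ge0 .$$

A survey takes at most $2p+1$ evaluations. Returning to a fixed large radius is an idea taken from [10, 11]. Global minimization of Taylor models over small feasible neighborhoods is also the basis of the optimality measures in [5].

**ALGORITHM 3.1:** Let $x_0\in\mathcal S$, $B_0=A$ and $\Delta_0=1$. Set the counters $i=1$ and $j=0$. Iteration $k$ is as follows.

STEP 1: Compute a global solution $s_k$ of (2) with data $x_k$, $B_k$, $\Delta_k$. Set $x_{k+1}=x_k+s_k$ if $f(x_k+s_k)\le f(x_k)$, and $x_{k+1}=x_k$ otherwise.

STEP 2: Set $B_{k+1}=U(x_k,s_k,B_k)$, $\ \Delta_{k+1}=\min\{\Delta_k/2,\ i\|r_k\|\}$ and $j\leftarrow j+1$.

STEP 3: If $j=2^l$ for an integer $l\ge0$, perform a survey of order $i+l$ at $x_{k+1}$. If its gain exceeds $\Delta_{k+1}$, *restart*: set $i\leftarrow i+1$ and $j\leftarrow0$, and then

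$$x_{k+1}\leftarrow x_{k+1}+\widehat s,\qquad B_{k+1}\leftarrow\widehat B,\qquad\Delta_{k+1}\leftarrow1/i.$$

The iterations that begin with a given value of $i$ form *cycle $i$*. Every cycle contains a survey. The moves made at Step 1 during cycle $i$ have total length at most $2/i$. The value of $f$ never increases, and $\Delta_k\to0$.

**LEMMA 3.2:** *Let $x_*\in\mathcal S$, and suppose that $K=\nabla^2f(x_*)-A$ is compact. For a survey of order $p$ at $x$, put $\eta=\|\widehat B-\nabla^2f(x)\|$. Then $\eta\to0$ as $p\to\infty$ and $x\to x_*$. Moreover, if $\Delta$ is one of the radii of the survey, $y\in\mathcal S$ and $\|y-x\|\le\Delta$, then*

$$f(x+\widehat s)\le f(x)-m\le f(y)+\eta\Delta^2+(1+L/3)\Delta^3 . \tag{17}$$

*Proof:* Let $P_p$ be the orthogonal projection onto the span of the basis vectors used. Each difference quotient has error at most $L/(2p)$. Hence

$$\eta\le\|Z-(\nabla^2f(x)-A)\|\le\frac L{2\sqrt p}+L\|x-x_*\|+\|K(I-P_p)\|.$$

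The last term tends to zero because $K$ is compact.

For $\|s\|\le\Delta$, Taylor's formula gives

$$|f(x+s)-f(x)-\psi(s)|\le\eta\Delta^2/2+L\Delta^3/6 .$$

Apply this to the solution $s$ for the radius $\Delta$, and also to $y-x$. Since $\psi(s)\le\psi(y-x)$ and $f(x)-m\le f(x+s)+\Delta^3$, we obtain (17). □

**THEOREM 3.3:** *Let $x_*$ be a limit point, in norm, of a sequence generated by Algorithm 3.1, and suppose that $\nabla^2f(x_*)-A$ is compact. Then*

$$f(y)\ge f(x_*)-(8+3L)\|y-x_*\|^3\quad\text{for all } y\in\mathcal S\text{ with }\|y-x_*\|<1. \tag{18}$$

*Proof:* The values $f(x_k)$ decrease to $f(x_*)$. The gain of a survey is bounded either by the current radius or, if there is a restart, by the resulting decrease of $f$. So the gains tend to zero.

There is a sequence of surveys whose orders tend to infinity and whose base points tend to $x_*$. If there are infinitely many cycles, this follows from the bound $2/i$ on the movement within cycle $i$. Otherwise the radii eventually decrease geometrically, so $x_k\to x_*$, and we take the surveys of the last cycle.

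Given $y\neq x_*$ as in (18), choose a power of two $\Delta\le1$ with $\|y-x_*\|<\Delta\le2\|y-x_*\|$. Inequality (17) applies to all sufficiently late surveys of this sequence. In the limit, $f(x_*)\le f(y)+(1+L/3)\Delta^3$, which implies (18). □

If $\gamma:[-b,b]\to\mathcal S$ is a $C^2$ arc with $\gamma(0)=x_*$, then (18) gives $(f\circ\gamma)'(0)=0$ and $(f\circ\gamma)''(0)\ge0$. Thus $x_*$ is second-order stationary in the sense of [11], whether or not it is weakly regular.

We now prove the main global result.

**THEOREM 3.4:** *Let $x_*$ be as in Theorem 3.3, and suppose that, for some $\mu>0$, (8) holds at all points of $\mathcal S$ near $x_*$. Then there are finitely many restarts, the first $k$ iterations take at most $2k+O(\ln^2k)$ evaluations, and $x_k\to x_*$ R-superlinearly. If $\sigma$ is a moderate majorant of $\nabla^2f(x_*)-A$, then*

$$\|x_k-x_*\|\le(\sigma_1\cdots\sigma_k)^{1-o(1)}. \tag{19}$$

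*Proof:* Let (8) hold on $\mathcal S$ within distance $R$ of $x_*$, and put $E_k=\nabla^2f(x_*)-B_k$. All iterates and survey base points have $f\ge f(x_*)$, and $G$ tends to zero along them. Suppose, for contradiction, that there are infinitely many cycles.

We first show that $x_k\to x_*$. The moves of Step 1 tend to zero. So do the moves at restarts, since each of them decreases $f$ by at least $\|\widehat s\|^3$. Eventually, then, all moves are shorter than $R/2$ and $G<R/2$. From that time on, a move that starts within $R/2$ of $x_*$ ends within $R$ of it, and hence within $R/2$, by (8). Since $x_*$ is a limit point, the sequence eventually stays in this ball. By (8), it converges to $x_*$.

Let $\gamma_i$ and $\varepsilon_i$ be the values of $G(x_k)$ and $\|E_k\|$ at the beginning of cycle $i$. Then $\gamma_i\to0$ and, by Lemma 3.2, $\varepsilon_i\to0$.

The survey that ends cycle $i$ has order at least $i$. For large $i$, let $\Delta$ be its smallest radius that is not less than $\gamma_i$, so that $\Delta\le\max\{2\gamma_i,2^{-i}\}$. By (17) with $y=x_*$, we have $\gamma_{i+1}=o(\Delta)$. Therefore $\gamma_{i+1}\le\frac12\max\{\gamma_i,2^{-i}\}$ for large $i$, and $\gamma_i=O(2^{-i})$.

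We can thus fix a late cycle $i$ such that

$$\gamma_i\le1/i,\qquad\varepsilon_i+18L/i\le\mu/8,\qquad i\ge\max\{2/R,\ 4/\mu,\ \mu/2\}.$$

We claim that $G(x_k)\le\Delta_k$ throughout this cycle, and that the cycle never ends. The inequality holds at its first iteration. Suppose that it holds up to iteration $k$.

Then $x_*-x_k$ is feasible for the subproblem, and $d_k\le2\Delta_k\le R$. The values of $d$ so far in the cycle add up to at most $4/i$. By Lemma 2.3(a), $\|E_k\|\le\varepsilon_i+16L/i$ and $\rho_k\le\mu/8$. Also, $\|\nabla^2f-B_k\|\le\mu/8$ on the segment $[x_k+s_k,x_*]$. By Lemma 2.4, after Step 2 we have

$$G(x_{k+1})\le4\|r_k\|/\mu\le\min\{\Delta_k/2,\ i\|r_k\|\}=\Delta_{k+1}.$$

If a restart followed, the new iterate would still have $f\ge f(x_*)$. The gain would then be at most $\frac\mu2\Delta_{k+1}^2\le\Delta_{k+1}$, which excludes the restart. This proves the claim and contradicts the existence of infinitely many cycles.

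So there is a last cycle $i$, beginning at some iteration $k_0$. Up to iteration $k$ it contains $O(\ln k)$ surveys, each of order $O(\ln k)$. This gives the count of evaluations.

For $k\ge k_0$, the radii are at least halved at every iteration. Hence $x_k$ converges, necessarily to $x_*$, and

$$\|x_k-x_*\|\le2\Delta_k,\qquad d_k\le3\Delta_k,\qquad\Delta_{k+1}\le i\rho_k\Delta_k . \tag{20}$$

Let $\sigma$ be any majorant of $\nabla^2f(x_*)-A$. Since $B_{k_0}-A$ has finite rank, Lemma 2.2(a) and (7) give a constant $C$ such that

$$\prod_{k_0\le j<k}\max\{1,\rho_j/\tau\}\le(1+C/\tau)^C\,\Psi_\tau(\sigma)\prod_{k_0\le j<k}(1+6L\Delta_j/\tau)^3 \tag{21}$$

for all $\tau>0$. The right-hand side is bounded in $k$. Thus $\rho_k\to0$, and (20) gives R-superlinear convergence.

By (20) and (21), the sequence $u_k=\Delta_k$ satisfies (9) and $u_k\le C2^{-k}$ with a larger $C$. The first $k_0$ iterations are absorbed in the factor $(1+C/\tau)^C$. For moderate $\sigma$, Lemma 2.5 now gives (19). □

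When the singular values decay polynomially, almost all of the extra gradients can be saved. The *economical variant* of Algorithm 3.1 keeps a threshold $t_k$, with $t_0=1$, and replaces the update of $B_k$ in Step 2 by the following rule:

- If $\rho_k>t_k$, set $B_{k+1}=U(x_k,s_k,B_k)$ and $t_{k+1}=2t_k$.
- Otherwise *skip*: set $B_{k+1}=B_k$ and $t_{k+1}=2^{-1/\ln(k+3)}\,t_k$.

**THEOREM 3.5:** *Theorem 3.3 holds for the economical variant. Suppose, in addition, that (8) holds on $\mathcal S$ near $x_*$ and that $\sigma_j=cj^{-\alpha}$ is a majorant of $\nabla^2f(x_*)-A$. Then the first $k$ iterations of this variant take at most $(1+o(1))k$ evaluations, and*

$$\|x_k-x_*\|\le\exp\big(-(\alpha-o(1))\,k\ln k\big).$$

*Proof:* The proof of Theorem 3.3 does not use the update. The proof that there is a last cycle uses it only through Lemma 2.3(a), which also holds for a skip. So (20) remains valid. So does (21), with the product on the left restricted to the iterations that update.

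By Lemma 2.3(a) and (20), the sequence $\rho_k$ is bounded. Hence $t_k$ is bounded above. Following the changes in $\log_2t_k$, we see that the number of updates before iteration $k$ is at most

$$O(1)+\sum_{j<k}\frac1{\ln(j+3)}=o(k).$$

This gives the count of evaluations.

Fix a large $k$ and put $\tau=(\ln^2k/k)^\alpha$. We have $\ln\Psi_\tau(\sigma)\le\alpha(c/\tau)^{1/\alpha}$. Since $\Delta_j$ decreases geometrically, the other factors on the right of (21) have a product of size $\exp(O(\ln^2k))$. Therefore only $O(k/\ln^2k)$ updates with $k_0\le j<k$ have $\rho_j>2\tau$.

Consider $h_j=\log_2^+(t_j/(4\tau))$, for which $h_{k_0}=O(\ln k)$. This quantity can increase only at an update with $\rho_j>t_j>2\tau$, and then by at most one. At a skip with $t_j>8\tau$, it decreases by at least $1/\ln(k+3)$. So there are only $O(k/\ln k)$ such skips.

All but $o(k)$ of the first $k$ iterations are thus skips with $\rho_j\le8\tau$. By (20), each of them multiplies the radius by at most $8i\tau$. The other iterations of the last cycle do not increase the radius. Hence $\Delta_k\le(8i\tau)^{k-o(k)}$, and the result follows from (20). □

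## 4. LOWER BOUNDS

A *deterministic method* is any rule that produces evaluation points $z_1,z_2,\dots$ in $X$, each as a function of the values and gradients of $f$ at the preceding ones. It may know $\mathcal S$, $\mu$ and $\sigma$. Its approximate solutions are counted among the points $z_t$.

The following construction adapts the resisting oracle of Nemirovski and Yudin [13] to a prescribed majorant.

**THEOREM 4.1:** *Let $X$ be infinite dimensional and let $\mathcal S$ be its closed unit ball. Let $\mu>0$, and let $\sigma_j\to0$ be positive and nonincreasing. For every deterministic method there is a convex quadratic $f$, whose Hessian is compact with majorant $\sigma$, such that (8) holds on $\mathcal S$ and*

$$\min_{t\le T+1}\|z_t-x_*\|\ge\frac12\prod_{j=1}^T\frac{\min\{\sigma_j,\mu\}}{6\mu}\qquad\text{for all } T\ge0. \tag{22}$$

*Proof:* Put $\beta_j=\frac14\min\{\sigma_j,\mu\}$. On $\ell^2$, with canonical basis $\{\delta_j\}$, define

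$$J=\sum_{j\ge1}\beta_j(\delta_j-\delta_{j+1})\otimes(\delta_j-\delta_{j+1}).$$

The difference operator has norm at most two. So $J\succeq0$ is compact, its $j$-th singular value is at most $4\beta_j\le\sigma_j$, and $\|J\|\le\mu$.

Let $\xi=c(\mu I+J)^{-1}\delta_1$, where $c>0$ is chosen so that $\|\xi\|=1$. Then $c\ge\mu$ and $\xi_1\ge c/(2\mu)\ge\frac12$. The matrix $\mu I-J$ has nonnegative entries and norm at most $\mu$. Expanding $(2\mu I-(\mu I-J))^{-1}$ in a Neumann series shows that all $\xi_j$ are nonnegative.

Row $j+1$ of the system for $\xi$ reads

$$(\mu+\beta_j+\beta_{j+1})\,\xi_{j+1}=\beta_j\xi_j+\beta_{j+1}\xi_{j+2}.$$

Hence $\xi_{j+1}\ge2\beta_j\xi_j/(3\mu)$. So each of $\xi_1,\dots,\xi_{T+1}$ is at least the right-hand side of (22).

We now construct an orthonormal sequence $\{u_t\}$ in $X$ and put

$$f(x)=\tfrac12\sum_{j\ge1}\beta_j\langle u_j-u_{j+1},x\rangle^2-c\langle u_1,x\rangle .$$

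When the method produces $z_t$, choose a unit vector $u_t$ orthogonal to $z_1,\dots,z_t$ and to $u_1,\dots,u_{t-1}$. Then $z_t$ is orthogonal to $u_j$ for all $j\ge t$. So $f(z_t)$ and $g(z_t)$ are determined by $u_1,\dots,u_t$, and the construction is consistent.

The unit vector $x_*=\sum_j\xi_ju_j$ satisfies $g(x_*)=-\mu x_*$. By convexity, for $\|x\|\le1$,

$$f(x)-f(x_*)\ge-\mu\langle x_*,x-x_*\rangle\ge\tfrac\mu2\|x-x_*\|^2 .$$

Finally, $\|z_t-x_*\|\ge|\langle z_t-x_*,u_t\rangle|=\xi_t$. □

These problems satisfy the Local Assumptions with $A=0$, $L=0$ and $R=2$. To compare the bounds, define

$$T_*(\varepsilon)=\min\{T\mid\sigma_1\cdots\sigma_T\le\varepsilon\}.$$

**COROLLARY 4.2:** *Let $\sigma$ be moderate. As $\varepsilon\to0$, the number of evaluations needed to come within $\varepsilon$ of $x_*$ is:*

*(a) at least $(1-o(1))T_*(\varepsilon)$ for any deterministic method, on the problem given by Theorem 4.1;*

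*(b) at most $(2+o(1))T_*(\varepsilon)$ for Algorithms 2.1 and 3.1, under the hypotheses of Theorems 2.6 and 3.4 respectively;*

*(c) at most $(1+o(1))T_*(\varepsilon)$ for the economical variant, under the hypotheses of Theorem 3.5. In this case $T_*(\varepsilon)\sim\ln(1/\varepsilon)/(\alpha\ln\ln(1/\varepsilon))$.*

*Proof:* Put $\Lambda(k)=\sum_{j\le k}\ln(1/\sigma_j)$. The lower bound after $k$ evaluations and the upper bounds after $k$ iterations all have the form $\exp(-(1+o(1))\Lambda(k))$. For (22) this uses $\Lambda(k)/k\to\infty$, and for Theorem 3.5 it uses $\Lambda(k)\sim\alpha k\ln k$.

The ratio $\Lambda(k)/k$ is nondecreasing. Fix $\delta\in(0,1)$ and let $\varepsilon$ be small. Then $\Lambda(k)\ge(1+\delta)\ln(1/\varepsilon)$ for $k\ge(1+\delta)T_*$, and $\Lambda(k)\le(1-\delta)\ln(1/\varepsilon)$ for $k\le(1-\delta)(T_*-1)$. The assertions follow from the counts of evaluations per iteration. □

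Our last result shows that a dimension-free bound such as (11) needs some sign condition. It fails for every deterministic method if $\mu/4$ is replaced by $3\mu$ in (L2).

**THEOREM 4.3:** *Let $n\ge10$ and $\mathcal S=\{e_1,\dots,e_n\}\subset\mathbb R^n$. For every deterministic method there is a quadratic $f$, with a Hessian of rank one and norm $3$, such that (8) holds on $\mathcal S$ with $\mu=1$ and $\|z_t-x_*\|\ge0.9$ for all $t\le n/10$.*

*Proof:* Answer the first $\lfloor n/10\rfloor$ evaluations with value zero and gradient zero. Let $P$ be the orthogonal projection onto the span of these points. Its trace is at most $n/10$, so $\|Pe_i\|^2\le0.1$ for some $i$.

Put $u=(I-P)e_i/\|(I-P)e_i\|$ and $f(x)=-\frac32\langle u,x\rangle^2$. This function agrees with the answers given. We have $\langle u,e_i\rangle^2\ge0.9$, and hence $\langle u,e_j\rangle^2\le0.1$ for $j\ne i$. So $f(e_j)-f(e_i)\ge1.2\ge\frac12\|e_j-e_i\|^2$, and (8) holds with $x_*=e_i$. Finally, $\|z_t-e_i\|\ge\langle u,e_i\rangle\ge0.9$. □

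## 5. CONCLUSIONS

Suppose that the constraints are kept exactly and that the Hessian of the objective is known up to a compact operator. Then quadratic growth is the only property of the constrained problem that is needed for superlinear convergence with gradients alone. For moderate majorants, the best worst-case number of evaluations of a deterministic method lies asymptotically between $T_*(\varepsilon)$ and $2T_*(\varepsilon)$. For polynomial decay it is asymptotic to $T_*(\varepsilon)$. In that case, a nonlinear objective on an arbitrary closed set costs no more, to leading order, than a convex quadratic on a ball.

These results count evaluations only. The subproblems are tractable for balls and spheres [9, 10] and, to any prescribed tolerance, for a fixed number of quadratic constraints [2], but they are hard for general sets. The constants of Section 2 are independent of the dimension, whereas the number of restarts in Section 3 is only shown to be finite.

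We have not determined whether the factor two is necessary for exponential decay, or whether randomized methods can beat (22). Nonisolated minimizers and the numerical behavior of the update also remain to be studied.
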